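# A short proof of the minimax rate for a functional of a high-dimensional mean and covariance matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fan, Weng and Zhou (2019) determined the minimax rates for estimating $\theta=\mu^T\Sigma^{-1}\mu$ and $\alpha=\Sigma^{-1}\mu$ from sub-Gaussian data when $\alpha$ is sparse. We give an elementary proof of their upper and lower bounds. The upper bounds come from taking expectations in an inequality that holds for every sample. The lower bounds all come from one Gaussian family, which becomes a sequence model once its first coordinate is fixed. Bernstein's inequality is the only concentration result used. The argument also removes the remainder terms from the original upper bounds and weakens their sample size condition.

## 1 Introduction

The quantity $\theta=\mu^T\Sigma^{-1}\mu$ measures how far a random vector with mean $\mu$ and covariance matrix $\Sigma$ lies from the origin, relative to its noise. In portfolio theory it is the squared maximal Sharpe ratio, attained by weights proportional to $\alpha=\Sigma^{-1}\mu$. In discriminant analysis, the two-sample versions of $\alpha$ and $\theta$ give Fisher's direction and determine its error probability.

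Under sparsity, the optimal rate for a quadratic functional is typically the sum of a parametric term and a high-dimensional term. Collier, Comminges and Tsybakov (2017) showed this in the Gaussian sequence model. Verzelen and Gassiat (2018) and Cai and Guo (2020) studied the explained variance in regression. The corresponding result for $\theta$, with $\Sigma$ unknown and only $\alpha$ assumed sparse, is due to Fan, Weng and Zhou (2019), hereafter FWZ. It consists of their Theorems 1 and 2, which are combined in their Corollary 1.

Their proof of the upper bounds obtains a restricted eigenvalue property from the matrix deviation inequality, itself a consequence of generic chaining, and a slicing argument. It then treats a good event and its complement separately. One could substitute the restricted eigenvalue arguments of Rudelson and Zhou (2013) or Oliveira (2016). These need a uniform bound over sparse vectors followed by a transfer step, and the bad event would remain. For the lower bounds, FWZ use nine constructions, a hypergeometric estimate, a packing lemma and Fano's inequality.

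This paper proves the same result, for the same estimators, from three observations.

1. The estimator of $\alpha$ is confined to a Euclidean ball. An additive error in the lower bound for the sample quadratic form is therefore harmless, and only a moment of that error is needed. Symmetrization supplies it.
2. The amount by which the score exceeds the penalty level can be kept in the basic inequality as a random variable. No good event is then needed.
3. A regression of the last $p-1$ coordinates on the first embeds the sequence model in the problem, with the right scale at every signal strength.

Section 2 sets up the model. Section 3 states the results, compares them with those of FWZ, and identifies the ideas taken from earlier work. Section 4 contains the proofs. We do not treat the extensions in FWZ to approximate sparsity or their estimators for the dense regime.

**Notation.** We write $\|u\|_q$ for the $\ell_q$ norm of a vector, $\|u\|_0$ for the size of its support, and $e_j$ for the standard basis vectors. For a positive semidefinite matrix $A$, let $\|u\|_A=(u^TAu)^{1/2}$. For a random variable, $\|X\|_{L^q}=(\mathbb E|X|^q)^{1/q}$. Put $a\wedge b=\min(a,b)$ and $a_+=\max(a,0)$. Unless stated otherwise, the constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on the model constants $\nu,c_L,c_U$ introduced below.

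## 2 Preliminaries

We observe independent copies $x_1,\dots,x_n$ of $x=\mu+\Sigma^{1/2}y\in\mathbb R^p$, where $p\ge2$. The vector $y$ is centered and isotropic, and satisfies
$$
\mathbb P(|u^Ty|\ge t)\le2e^{-t^2/\nu^2}\qquad(t\ge0,\ \|u\|_2=1).\tag{2.1}
$$
Fix $0<c_L<c_U$. For an integer $1\le s\le p$ and $\tau>0$, the parameter space is
$$
\mathcal H(s,\tau)=\Big\{(\mu,\Sigma):\ \|\alpha\|_0\le s,\ \ \theta\le\tau,\ \ \lambda_{\min}(\Sigma)\ge c_L,\ \ \max_j\Sigma_{jj}\le c_U\Big\}.
$$
On this space, $c_L\|\alpha\|_2^2\le\|\alpha\|_\Sigma^2=\theta\le\tau$. The largest eigenvalue of $\Sigma$ may grow with $p$.

The upper bounds hold for every law satisfying (2.1). As in FWZ, the lower bounds are proved for Gaussian data, which are taken to belong to the model. This is the case whenever $\nu\ge\sqrt2$.

## 3 Minimax estimation of the functional

Let $\hat\mu=n^{-1}\sum_ix_i$ and $\hat\Sigma=n^{-1}\sum_i(x_i-\hat\mu)(x_i-\hat\mu)^T$, and put
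$$
\hat f(\beta)=2\hat\mu^T\beta-\beta^T\hat\Sigma\beta .
$$
The estimators of FWZ are
$$
\tilde\alpha\in\operatorname*{argmax}_{\|\beta\|_2\le\gamma}\big\{\hat f(\beta)-2\lambda\|\beta\|_1\big\},\qquad\tilde\theta=\hat f(\tilde\alpha).\tag{3.1}
$$

**Theorem 1.** *There is a constant $t_0=t_0(\nu,c_L,c_U)$ with the following property. Suppose $\log p\le n$ and $t\ge t_0$, and take $\lambda=t\nu\sqrt{(1+\tau)(\log p)/n}$ and $\gamma=2\sqrt{\tau/c_L}$. Then*
$$
\sup_{\mathcal H(s,\tau)}\mathbb E\|\tilde\alpha-\alpha\|_2^2\lesssim\frac{t^2(1+\tau)s\log p}{n},
\qquad
\sup_{\mathcal H(s,\tau)}\mathbb E|\tilde\theta-\theta|\lesssim\frac{t^2(1+\tau)s\log p}{n}+\frac{\tau+\sqrt\tau}{\sqrt n}.
$$

**Theorem 2.** *Let $2\le s\le p$.*

*(a) If $p\ge2s$, then*
$$
\inf_{\hat\alpha}\sup_{\mathcal H(s,\tau)}\mathbb E\|\hat\alpha-\alpha\|_2^2\gtrsim\tau\wedge\frac{(1+\tau)s\log(p/s)}{n}.
$$

*(b) With no further condition,*
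$$
\inf_{\hat\theta}\sup_{\mathcal H(s,\tau)}\mathbb E|\hat\theta-\theta|\gtrsim\Big[\tau\wedge\frac{\tau+\sqrt\tau}{\sqrt n}\Big]+\Big[\tau\wedge\frac{(1+\tau)s\log(1+p/s^2)}{n}\Big].
$$

Together the two theorems give the minimax rates.

**Corollary 1.** *Suppose $s\ge2$ and $s\log p\le n$. Fix $\delta>0$, and allow the constants to depend on it.*

*(a) If $2s\le p^{1-\delta}$, then*
$$
\inf_{\hat\alpha}\sup_{\mathcal H(s,\tau)}\mathbb E\|\hat\alpha-\alpha\|_2^2\asymp\tau\wedge\frac{(1+\tau)s\log p}{n}.
$$

*(b) If $s^2\le p^{1-\delta}$, then*
$$
\inf_{\hat\theta}\sup_{\mathcal H(s,\tau)}\mathbb E|\hat\theta-\theta|\asymp\Big[\tau\wedge\frac{\tau+\sqrt\tau}{\sqrt n}\Big]+\Big[\tau\wedge\frac{(1+\tau)s\log p}{n}\Big].
$$

*When $\tau\ge s(\log p)/n$, these rates are attained by (3.1) with any fixed $t\ge t_0$. Otherwise they are attained by the zero estimators.*

*Proof.* The logarithms in Theorem 2 are of order $\log p$. If $\tau\ge s(\log p)/n$, the second entry of each minimum is at most $2\tau$, so Theorem 1 matches Theorem 2. Otherwise the lower bounds are of order $\tau$, and the zero estimators have risks at most $\tau/c_L$ and $\tau$. ∎

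**Remark 1 (the original upper bounds).** Theorem 1 of FWZ assumes $s(\log p)/n<\tilde c$ for a small constant $\tilde c<1$, and $t>\max(1,2/c_2)$ for a constant $c_2$. Its bounds are those above plus remainders, which equal $\tau$ or $\tau+\sqrt\tau$ times a negative power of $p$. It follows from our Theorem 1 with $c_2=2/t_0$. Since the remainders are absent, Corollary 1 does not need their assumption that $s(\log p)/n$ exceeds a negative power of $p$.

**Remark 2 (the original lower bounds).** Theorem 2(b) of FWZ has as its second term
$$
\Big[\tau\wedge\frac{(1+\tau)s\log p}{n}\Big]\,c_0\exp\big(-e^{2s^2p^{c_6c_0-1}}\big),
$$
where $c_0\in[0,1]$ is arbitrary and $c_6$ is a constant. Our bound implies this one with $c_6=1$. Indeed, with $\omega=s^2p^{c_0-1}$, concavity gives
$$
\log\Big(1+\frac p{s^2}\Big)=\log\Big(1+\frac{p^{c_0}}\omega\Big)\ge\frac{\log(1+p^{c_0})}{1+\omega}\ge c_0\exp(-e^{2\omega})\log p,
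$$
and $c_0\exp(-e^{2\omega})\le1$.

FWZ do not state the condition $s\ge2$, but their constructions use it, through supports of sizes $s-1$ and $s/2$. It cannot be dropped. Section 4.4 shows that for $s=1$ the bounds hold when $\tau$ is bounded and can fail when it is not.

**Remark 3 (sources of the ideas).** Inequalities of the form in Lemma 2 go back to Raskutti, Wainwright and Yu (2010). Our proof of it through first absolute moments follows Lemma 2.1 of Plan and Vershynin (2014), which treats Gaussian vectors. It uses a special case of the contraction principle of Ledoux and Talagrand (1991), which we prove directly.

The basic inequality is the usual one for the Lasso (Bickel, Ritov and Tsybakov, 2009). Measuring noise by its soft-thresholded Euclidean norm is familiar from Donoho and Johnstone (1994) and Chandrasekaran et al. (2012).

In the sequence model, the testing argument with $\log(1+p/s^2)$ is that of Baraud (2002) and Collier, Comminges and Tsybakov (2017), and the independent blocks prior is classical (Johnstone, 2019). Sparse perturbations of one row and column of $\Sigma$ appear in Fan, Rigollet and Wang (2015) and in FWZ.

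What we add is the pathwise bound (4.4) and the joint perturbation of $\mu$ and $\Sigma$ in Lemma 3. These allow the standard devices to be applied with no case distinctions.

## 4 Proof of the main results

Section 4.1 proves two lemmas, from which Section 4.2 deduces Theorem 1. Section 4.3 proves Theorem 2. Section 4.4 discusses $s=1$ and is not needed for either theorem. Bernstein's inequality is stated in Section 4.5.

### 4.1 Technical lemmas

In this subsection and the next, $(\mu,\Sigma)\in\mathcal H(s,\tau)$ and $\log p\le n$. Write
$$
z_i=x_i-\mu,\qquad\bar z=\hat\mu-\mu,\qquad w=\hat\mu-\hat\Sigma\alpha,\qquad q_*=6\log p\in[4,6n].
$$
Let $\varepsilon_1,\dots,\varepsilon_n$ be independent uniform signs, independent of the data, and put $\bar z_\varepsilon=n^{-1}\sum_i\varepsilon_iz_i$.

**Lemma 1.** *For $u\in\mathbb R^p$ and $1\le q\le6n$,*
$$
\|u^T\bar z\|_{L^{2q}}+\|u^T\bar z_\varepsilon\|_{L^{2q}}\lesssim\|u\|_\Sigma\sqrt{\frac qn},
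\qquad
\|u^Tw\|_{L^q}\lesssim\|u\|_\Sigma\sqrt{\frac{(1+\tau)q}{n}}.
$$

*Proof.* By (2.1), $\|u^Tz_i\|_{L^\ell}\lesssim\|u\|_\Sigma\sqrt\ell$ for all $\ell\ge1$. Theorem A then gives the first bound. For the second, $\mu=\Sigma\alpha$ implies
$$
u^Tw=u^T\bar z-\frac1n\sum_i\big[(u^Tz_i)(\alpha^Tz_i)-u^T\Sigma\alpha\big]+(u^T\bar z)(\alpha^T\bar z).
$$
By Cauchy–Schwarz, $\|(u^Tz_i)(\alpha^Tz_i)\|_{L^\ell}\lesssim\|u\|_\Sigma\sqrt\tau\,\ell$. By Theorem A, the middle term therefore has $L^q$ norm $\lesssim\|u\|_\Sigma\sqrt{\tau q/n}$. By Cauchy–Schwarz and the first bound, the last term has $L^q$ norm $\lesssim\|u\|_\Sigma\sqrt\tau\,q/n$. Finally, $q/n\lesssim\sqrt{q/n}$. ∎

**Lemma 2.** *Let $b=\sqrt{c_L}/(2\nu^2)$. There is a random variable $W\ge0$ with $\|W\|_{L^4}\lesssim\sqrt{(\log p)/n}$ such that, for every sample,*
$$
b\|u\|_2\le\|u\|_{\hat\Sigma}+W\|u\|_1\qquad\text{for all }u\in\mathbb R^p.
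$$

*Proof.* If $Y$ is a unit-variance marginal of $y$, then $\mathbb EY^4\le4\nu^4$ by (2.1), and $1\le(\mathbb E|Y|)^2\,\mathbb EY^4$ by Hölder's inequality. Hence $\mathbb E|u^Tz_1|\ge b\|u\|_2$.

All suprema below are over $\|u\|_1\le1$. They are nonnegative because $u=0$ is allowed. Define
$$
V=\sup_u\Big(\mathbb E|u^Tz_1|-\frac1n\sum_i|u^Tz_i|\Big),\qquad W=V+\|\bar z\|_\infty .
$$
By Cauchy–Schwarz and homogeneity, every $u\in\mathbb R^p$ satisfies
$$
\|u\|_{\hat\Sigma}\ge\frac1n\sum_i|u^T(z_i-\bar z)|\ge\frac1n\sum_i|u^Tz_i|-|u^T\bar z|\ge b\|u\|_2-W\|u\|_1.
$$

It remains to bound $W$. Let $(z_i')$ be an independent copy of $(z_i)$. Jensen's inequality and the exchangeability of each pair $(z_i,z_i')$ give
$$
\|V\|_{L^4}\le\Big\|\sup_u\frac1n\sum_i\varepsilon_i\big(|u^Tz_i'|-|u^Tz_i|\big)\Big\|_{L^4}\le2\,\Big\|\sup_u\frac1n\sum_i\varepsilon_i|u^Tz_i|\Big\|_{L^4}.\tag{4.1}
$$
For any bounded functions $F$ and $G$ of $u$,
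$$
\sup(F+|G|)=\max_\pm\,\sup(F\pm G),\qquad\sup(F-|G|)\le\min_\pm\,\sup(F\pm G).
$$
Condition on everything except $\varepsilon_i$, and take $G=u^Tz_i/n$ and $F$ equal to the sum of the other terms. The two relations show that replacing $\varepsilon_i|u^Tz_i|$ by $\varepsilon_iu^Tz_i$ cannot decrease the last norm in (4.1). After all $n$ replacements, the supremum is $\|\bar z_\varepsilon\|_\infty$. Thus
$$
\|W\|_{L^4}\le2\big\|\,\|\bar z_\varepsilon\|_\infty\big\|_{L^4}+\big\|\,\|\bar z\|_\infty\big\|_{L^4}.
$$
Any random vector $X\in\mathbb R^p$ satisfies $\|\,\|X\|_\infty\|_{L^4}\le p^{1/q_*}\max_j\|X_j\|_{L^{q_*}}$, and $p^{1/q_*}=e^{1/6}$. Lemma 1 with $u=e_j$, for which $\|e_j\|_\Sigma^2\le c_U$, completes the proof. ∎

### 4.2 Proof of Theorem 1

Put $\Delta=\tilde\alpha-\alpha$ and
$$
D=\tilde\theta-\hat f(\alpha)=2w^T\Delta-\|\Delta\|_{\hat\Sigma}^2,\qquad
\rho=\Big(\sum_j(2|w_j|-\lambda)_+^2\Big)^{1/2},\qquad R=4\lambda\sqrt s+\rho .
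$$

*A bound for every sample.* The vector $\alpha$ is feasible in (3.1), so $\|\Delta\|_2\le2\gamma$ and $D\ge2\lambda(\|\tilde\alpha\|_1-\|\alpha\|_1)$. If $S$ is the support of $\alpha$, then
$$
\|\tilde\alpha\|_1-\|\alpha\|_1\ge\|\Delta\|_1-2\|\Delta_S\|_1\ge\|\Delta\|_1-2\sqrt s\,\|\Delta\|_2.
$$
In the other direction, $2|w_j|\le\lambda+(2|w_j|-\lambda)_+$ and Cauchy–Schwarz bound $2w^T\Delta$. Together these give
$$
2\lambda\|\Delta\|_1-4\lambda\sqrt s\,\|\Delta\|_2\ \le\ D\ \le\ \lambda\|\Delta\|_1+\rho\|\Delta\|_2-\|\Delta\|_{\hat\Sigma}^2 .\tag{4.2}
$$
Comparing the two ends of (4.2), and then substituting back, we obtain
$$
\|\Delta\|_{\hat\Sigma}^2+\lambda\|\Delta\|_1\le R\|\Delta\|_2,\qquad|D|\le2R\|\Delta\|_2 .\tag{4.3}
$$
In particular $\|\Delta\|_1\le2\gamma R/\lambda$. Lemma 2 now yields
$$
b\|\Delta\|_2\le\sqrt{R\|\Delta\|_2}+\frac{2\gamma RW}\lambda\le\frac b2\|\Delta\|_2+\frac R{2b}+\frac{2\gamma RW}\lambda,
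$$
and therefore
$$
\|\Delta\|_2\le R\Big(\frac1{b^2}+\frac{4\gamma W}{b\lambda}\Big).\tag{4.4}
$$

*Taking expectations.* By Lemma 1, we can choose $t_0\ge1$ so that $\|2w_j\|_{L^{q_*}}\le\lambda/e$ for all $j$ whenever $t\ge t_0$. Since $(x-\lambda)_+^4\le\lambda^4(x/\lambda)^{q_*}$ for $x\ge0$,
$$
\mathbb E\rho^4\le p\sum_j\mathbb E(2|w_j|-\lambda)_+^4\le p^2\lambda^4e^{-q_*}\le\lambda^4 .
$$
Hence $\|R\|_{L^4}\le5\lambda\sqrt s$. Also $\|\gamma W/\lambda\|_{L^4}\lesssim1$, by Lemma 2 and $\gamma\lesssim\sqrt{1+\tau}$. Applying Cauchy–Schwarz to (4.4), and then to the second part of (4.3), gives
$$
\mathbb E\|\Delta\|_2^2\lesssim s\lambda^2,\qquad\mathbb E|D|\lesssim s\lambda^2 .
$$
The first of these is the claimed bound for $\tilde\alpha$. For $\tilde\theta$, write
$$
\tilde\theta-\theta=D+\alpha^Tw+\alpha^T\bar z.
$$
Lemma 1 with $u=\alpha$ and $q=1$ gives $\mathbb E|\alpha^Tw+\alpha^T\bar z|\lesssim(\tau+\sqrt\tau)/\sqrt n$. ∎

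The proof applies unchanged to any radius with $\sqrt{\tau/c_L}\le\gamma\lesssim\sqrt{1+\tau}$.

### 4.3 Proof of Theorem 2

Define $\sigma>0$ and $\kappa\in(0,1)$ by $\sigma(1-\kappa)=\sqrt{c_L}$ and $\sigma(1+\kappa)=\sqrt{c_U}$. Set
$$
m=\sqrt{\tau/2},\qquad a=\sqrt{1+m^2},\qquad r=\kappa m/a,\qquad k=s-1,
$$
so that
$$
a^2\asymp1+\tau,\qquad a^2r^2\asymp\tau,\qquad k\asymp s.\tag{4.5}
$$
Let $\mathcal V=\{v\in\mathbb R^{p-1}:\|v\|_0\le k,\ \|v\|_2\le r\}$. For $v\in\mathcal V$, consider the Gaussian vector
$$
x=\sigma\begin{pmatrix}m+\zeta\\ gv+\xi\end{pmatrix},\qquad g=\frac{1-m\zeta}{a},\tag{4.6}
$$
where $\zeta\sim N(0,1)$ and $\xi\sim N(0,I_{p-1})$ are independent. Since $\mathbb Eg^2=1$, the information about $v$ does not depend on $\tau$. The next lemma shows that the effect of $v$ on the targets is nevertheless magnified by $a$.

**Lemma 3.** *For $v\in\mathcal V$, the mean and covariance of (4.6) belong to $\mathcal H(s,\tau)$, and*
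$$
\theta=m^2+a^2\|v\|_2^2,\qquad\alpha=\frac1\sigma\begin{pmatrix}m(1+\|v\|_2^2)\\ av\end{pmatrix}.
$$

*Proof.* We have
$$
\mu=\sigma\begin{pmatrix}m\\ v/a\end{pmatrix},\qquad\Sigma=\sigma^2AA^T,\qquad A=\begin{pmatrix}1&0\\-mv/a&I_{p-1}\end{pmatrix}.
$$
The operator norm of $A-I_p$ is at most $\|v\|_2\le\kappa$, so all eigenvalues of $\Sigma$ lie in $[c_L,c_U]$. The inverse of $A$ is obtained by changing the sign of $v$. Hence $(\sigma A)^{-1}\mu=(m,av^T)^T$. The squared length of this vector is $\theta$, and multiplying it by $(\sigma A^T)^{-1}$ gives $\alpha$. Finally, $\theta\le m^2+\kappa^2m^2\le\tau$ and $\|\alpha\|_0\le k+1=s$. ∎

The variables $\zeta_1,\dots,\zeta_n$ are observed, and their law does not depend on $v$. By Markov's inequality, $M=\sum_ig_i^2$ is at most $2n$ with probability at least $1/2$. At the cost of a factor $2$, it therefore suffices to fix a prior on $\mathcal V$ and bound its Bayes risk conditionally on any $\zeta_1,\dots,\zeta_n$ with $M\le2n$. None of the priors below depends on the $\zeta_i$.

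Let $P_v$ be the conditional law of the remaining data, which are independent $N(g_iv,I_{p-1})$ vectors after division by $\sigma$. For any base point $v^0$, the likelihood ratios $L_u=dP_{v^0+u}/dP_{v^0}$ equal $\exp(u^T\sum_ig_i\xi_i-M\|u\|_2^2/2)$ under $P_{v^0}$. Consequently,
$$
\mathbb E_{v^0}[L_uL_{u'}]=e^{Mu^Tu'}.\tag{4.7}
$$

Both parts of the theorem use the following prior. Choose $k$ disjoint blocks among the $p-1$ coordinates, each of size
$$
d=\lfloor(p-1)/k\rfloor\ge\lfloor p/s\rfloor\ge p/(2s).
$$
Under $\pi_h$, one coordinate in each block is chosen uniformly and independently and is set to $h$. All other coordinates are zero. This prior is supported on $\mathcal V$ when $kh^2\le r^2$.

#### 4.3.1 Lower bound for $\mathbb E|\hat\theta-\theta|$

Suppose that $Q$ has density $L$ with respect to $P$, and $\mathbb E_PL^2\le e$. Then
$$
\mathbb E_P(1\wedge L)=1-\tfrac12\mathbb E_P|L-1|\ge1-\tfrac12\sqrt{e-1}>\tfrac13.
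$$
By the triangle inequality, for any estimator $\hat\theta$ and any numbers $\theta_0,\theta_1$,
$$
\mathbb E_P|\hat\theta-\theta_0|+\mathbb E_Q|\hat\theta-\theta_1|\ge|\theta_1-\theta_0|/3.\tag{4.8}
$$
We apply this twice, each time giving the two hypotheses equal prior weight.

First let $h=r\wedge(2n)^{-1/2}$, $P=P_{(r-h)e_1}$ and $Q=P_{re_1}$. By (4.7), $\mathbb E_PL^2=e^{Mh^2}\le e$. By Lemma 3 and (4.5), the two values of $\theta$ differ by
$$
a^2(2rh-h^2)\ge a^2rh\asymp\tau\wedge\frac{\tau+\sqrt\tau}{\sqrt n}.
$$

Next let $P=P_0$ and $Q=\int P_v\,d\pi_h(v)$, with
$$
h^2=\frac{r^2}k\wedge\frac{\log(1+d/k)}{2n}.
$$
For independent $v,v'\sim\pi_h$, the variable $v^Tv'/h^2$ is $\mathrm{Binomial}(k,1/d)$. Hence (4.7) gives
$$
\mathbb E_PL^2=\Big(1+\frac{e^{Mh^2}-1}d\Big)^k\le\Big(1+\frac1k\Big)^k\le e.
$$
The functional $\theta$ is constant on the support of $\pi_h$, where it exceeds its value at $v=0$ by
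$$
a^2kh^2\gtrsim\tau\wedge\frac{(1+\tau)s\log(1+p/s^2)}{n}.
$$
Here we used (4.5) and $d/k\ge p/(2s^2)$. By (4.8), the minimax risk is at least a constant times each of the two gaps, and hence at least a constant times their sum. This proves part (b).

#### 4.3.2 Lower bound for $\mathbb E\|\hat\alpha-\alpha\|_2^2$

Since $p\ge2s$, we have $d\ge2$ and $d\ge\lfloor p/s\rfloor\ge\sqrt{p/s}$. Use the prior $\pi_h$ with
$$
h^2=\frac{r^2}k\wedge\frac{\log d}{4n}.
$$
Given $\hat\alpha$, let $\hat v$ be its last $p-1$ coordinates multiplied by $\sigma/a$. Lemma 3 gives $\|\hat\alpha-\alpha\|_2^2\ge(a/\sigma)^2\|\hat v-v\|_2^2$.

Fix a block $B$. Let $J$ be the nonzero coordinate of $v$ in $B$, and let $\hat J$ maximize $\hat v_j$ over $j\in B$. If $\hat J\ne J$, the block contributes at least $(h-\hat v_J)^2+\hat v_{\hat J}^2\ge h^2/2$ to $\|\hat v-v\|_2^2$.

Condition on the part $v^0$ of $v$ outside $B$, and take it as the base point in (4.7). Then
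$$
\mathbb P(\hat J=J\mid v^0)=\frac1d\,\mathbb E_{v^0}L_{he_{\hat J}}\le\frac1d\Big(\sum_{j\in B}\mathbb E_{v^0}L_{he_j}^2\Big)^{1/2}=\Big(\frac{e^{Mh^2}}d\Big)^{1/2}\le d^{-1/4}\le2^{-1/4}.
$$
Summing over the $k$ blocks, the conditional Bayes risk is at least
$$
\frac{1-2^{-1/4}}{2\sigma^2}\,a^2kh^2\gtrsim\tau\wedge\frac{(1+\tau)s\log(p/s)}{n}.
$$
This proves part (a). ∎

### 4.4 The case $s=1$

*What remains true.* If $\tau\le1$, repeat Section 4.3 with $m=0$, $a=1$, $r=\kappa\sqrt\tau$, $k=1$ and $d=p-1$. The first coordinate of $\alpha$ now vanishes, and (4.5) still holds. So Theorem 2 holds for $s=1$, with $p\ge3$ in part (a). By monotonicity in $\tau$, it extends to any bounded $\tau$.

The first term of part (b) also holds for all $\tau\ge1$. Take
$$
\mu=\sqrt{c_L\tau}\,e_1,\qquad\Sigma=c_L(I_p+\eta e_1e_1^T),\qquad\eta\in\{0,\kappa/(2\sqrt n)\}.
$$
The likelihood ratio has second moment $(1-\kappa^2/(4n))^{-n/2}\le e$. The two values $\theta=\tau/(1+\eta)$ differ by order $\tau/\sqrt n$, so (4.8) applies.

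*What fails.* Let $s=1$, $\tau=n$ and $\log p\asymp n^{3/4}$. Both parts of Theorem 2, in our form or in that of FWZ, would give a risk of order at least $n^{3/4}$. We exhibit estimators that do better.

If $\alpha=\alpha_je_j$, then $\alpha_j=\mu_j/\Sigma_{jj}$ and $\theta=\mu_j^2/\Sigma_{jj}$. For $l\ne j$, the Schur complement bound $\Sigma_{jj}-\Sigma_{jl}^2/\Sigma_{ll}\ge c_L$ gives
$$
\mu_l^2/\Sigma_{ll}\le(1-c_L/c_U)\,\theta .\tag{4.9}
$$
Let $\hat\jmath$ maximize $\hat\mu_l^2/\hat\Sigma_{ll}$. Use the plug-in estimators at this coordinate, projected onto $[0,\tau]$ and onto the ball of radius $\sqrt{\tau/c_L}$ respectively.

By Theorem A and a union bound, all sample means and variances are within a fixed small constant of their targets, except on an event of probability $O(pe^{-cn})$. That event contributes $o(1)$ to both risks. Off it, both errors are $O(1)$ if $\theta\le1$. If $\theta>1$, then (4.9) forces $\hat\jmath=j$. The errors in $\alpha$ and $\theta$ are then $O(Z)$ and $O(\sqrt\tau Z)$, where
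$$
Z=|\hat\mu_j-\mu_j|+\sqrt\tau\,|\hat\Sigma_{jj}-\Sigma_{jj}|,\qquad\mathbb EZ^2\lesssim1.
$$
The two risks are therefore $O(1)$ and $O(\sqrt n)$.

### 4.5 Reference material

**Theorem A (Bernstein's inequality).** *Let $X_1,\dots,X_n$ be i.i.d. real random variables with $\|X_1\|_{L^\ell}\le K\ell$ for all $\ell\ge1$, and let $\bar X$ be their average. There are absolute constants $c,C>0$ such that, for all $t\ge0$ and $q\ge1$,*
$$
\mathbb P\big(|\bar X-\mathbb EX_1|\ge Kt\big)\le2e^{-cn(t^2\wedge t)},
\qquad
\|\bar X-\mathbb EX_1\|_{L^q}\le CK\Big(\sqrt{\frac qn}+\frac qn\Big).
$$

The tail bound is Theorem 2.8.1 of Vershynin (2018), combined with Proposition 2.7.1 there. The moment bound follows by integrating it.
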